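# A maximum principle for approximations in Bayesian controlled Markov chains

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Theorem 6 of van Hee (1976) bounds the error of successive approximations in a Bayesian Markov decision process by the largest expected discounted error at the time of the $n$-th observation. In section 2 we derive this theorem from the definition of the model, by conditioning on the first transition and inspecting a worst state. The proof uses no fixed point theorem, no optimal strategy and no restart of the process at a random time. It also removes the boundedness and measurability hypotheses. Section 3 recovers the error estimates used in computations and compares the proof with earlier work.

## 1. Introduction and Preliminaries

The model is that of van Hee (1976), but no result of that paper will be assumed. The *state space* $S$, the *action space* $A$, the set $E$ of *external outcomes* and the *parameter space* $\Theta$ are finite and nonempty. We are given a *reward function* $r:S\times A\to\mathbb R$, a *discount factor* $\beta\in[0,1)$ and a set $B\subset S$. Let $W$ be the set of distributions on $\Theta$.

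A hidden parameter $Z$ is drawn from a *prior* $q\in W$. At time $k=0,1,\dots$ the controller sees the state $X_k$ and selects an action $A_k$. Then $Y_{k+1}\in E$ is drawn from $p(\cdot|Z)$, and $X_{k+1}$ is drawn from $P(\cdot|X_k,A_k,Y_{k+1})$. The controller *observes* $Y_{k+1}$ exactly when $X_k\in B$. For $s\notin B$ the probability $P(t|s,a,y)=P(t|s,a)$ does not depend on $y$.

We record an unobserved outcome by a blank $*$. Put $E(s):=E$ for $s\in B$ and $E(s):=\{*\}$ for $s\notin B$, with $p(*|\theta):=1$ and $P(t|s,a,*):=P(t|s,a)$. The *visible history* $H_k$ then takes values

$$h_k=(s_0,a_0,y_1,s_1,\dots,a_{k-1},y_k,s_k),\qquad y_{i+1}\in E(s_i).$$

A *strategy* $\pi$ assigns to each visible history $h$ a distribution $\pi(\cdot|h)$ on $A$. The set of strategies is $\Pi$. (The proofs are unchanged if only nonrandomized strategies are admitted.) With starting state $s_0=s$ we have

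$$\text{1.1.}\qquad \mathbb P^\pi_{s,q}[Z=\theta,\,H_k=h_k]=q(\theta)\prod_{i=0}^{k-1}\pi(a_i|h_i)\,p(y_{i+1}|\theta)\,P(s_{i+1}|s_i,a_i,y_{i+1}).$$

Let $p(y,q):=\sum_\theta q(\theta)p(y|\theta)$, and define $T_yq\in W$ by Bayes' rule

$$\text{1.2.}\qquad q(\theta)\,p(y|\theta)=p(y,q)\,(T_yq)(\theta),$$

with $T_yq:=q$ if $p(y,q)=0$. In particular $T_*q=q$. The *Bayes process* is given by $Q_0:=q$ and $Q_k:=T_{y_k}\cdots T_{y_1}q$ on $\{H_k=h_k\}$. The *observation times* are

$$\tau_0:=0,\qquad \tau_n:=\inf\{k>\tau_{n-1}\mid X_{k-1}\in B\},\qquad \tau_\infty:=\infty .$$

We allow $\tau_n=\infty$, and on that event every term with a factor $\beta^{\tau_n}$ is read as $0$.

In 1.1 the parameter occurs only in $q(\theta)\prod_i p(y_{i+1}|\theta)$. Summing 1.1 over the histories that end at $\tau_n$ and have prescribed observations therefore shows that, on $\{\tau_n<\infty\}$, $Q_{\tau_n}$ is the conditional distribution of $Z$ given $Y_{\tau_1},\dots,Y_{\tau_n}$. So our Bayes process agrees with van Hee's.

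The *return* of a strategy and the *value function* are

$$v(s,q,\pi):=\mathbb E^\pi_{s,q}\Big[\sum_{k=0}^\infty\beta^k r(X_k,A_k)\Big],\qquad v(s,q):=\sup_{\pi\in\Pi}v(s,q,\pi).$$

Let $G$ be the set of *all* real functions on $S\times W$. For $f\in G$ and $a\in A$ we use the one-step average

$$\text{1.3.}\qquad (P_af)(s,q):=\sum_{y\in E(s)}\sum_{t\in S}p(y,q)\,P(t|s,a,y)\,f(t,T_yq).$$

For $s\notin B$ this is an average of the numbers $f(t,q)$, $t\in S$, all with the *same* $q$.

## 2. Approximations

The successive approximations are generated by the operator

$$\text{2.1.}\qquad (Uf)(s,q):=\sup_{\pi\in\Pi}\mathbb E^\pi_{s,q}\Big[\sum_{k<\tau_1}\beta^k r(X_k,A_k)+\beta^{\tau_1}f(X_{\tau_1},Q_{\tau_1})\Big],\qquad f\in G.$$

The functions $v$ and $Uf$ are instances of one construction, and so is the error bound we want to prove. Given $c:S\times A\to\mathbb R$, $f\in G$ and $n\in\{0,1,\dots,\infty\}$, put

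$$\text{2.2.}\qquad R_n:=\sum_{k<\tau_n}\beta^k c(X_k,A_k)+\beta^{\tau_n}f(X_{\tau_n},Q_{\tau_n}),\qquad V_n(s,q):=\sup_{\pi\in\Pi}\mathbb E^\pi_{s,q}[R_n].$$

For fixed $q$ and finite $n$, the function $f$ is evaluated only at the finitely many points $(t,T_{y_n}\cdots T_{y_1}q)$ with $t\in S$ and $y_i\in E$. For $n=\infty$ it is not evaluated at all. Hence $R_n$ is a random variable with a bound independent of $\pi$, and $V_n\in G$. In particular $U$ maps $G$ into $G$. Clearly $V_0=f$.

**Lemma 1.** Let $1\le n\le\infty$, $s\in S$ and $q\in W$. Put $m:=n-1$ if $s\in B$ and $m:=n$ otherwise, where $\infty-1=\infty$. Then

$$V_n(s,q)=\max_{a\in A}\{c(s,a)+\beta(P_aV_m)(s,q)\}.$$

**Proof.** Fix $\pi$. The first transition $(a,y,t)$ has probability $\pi(a|s)\,p(y,q)\,P(t|s,a,y)$. After it the controller follows the strategy $\pi_{ayt}(\cdot|h):=\pi(\cdot|s,a,y,h)$, where $h$ starts in $t$. If this probability is positive, substitute 1.2 for $q(\theta)p(y_1|\theta)$ in 1.1 and divide by it. What remains is 1.1 for the starting state $t$, the prior $T_yq$ and the strategy $\pi_{ayt}$. This identifies the conditional law of the visible process from time 1 on.

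Mark by a prime the quantities computed from this shifted process and the prior $T_yq$. On every path $Q_{k+1}=Q'_k$ and $\tau_n=1+\tau'_m$, also when these times are infinite. Thus $R_n=c(s,a)+\beta R'_m$, and

$$\mathbb E^\pi_{s,q}[R_n]=\sum_{a}\pi(a|s)\Big\{c(s,a)+\beta\sum_{y\in E(s)}\sum_{t}p(y,q)P(t|s,a,y)\,\mathbb E^{\pi_{ayt}}_{t,T_yq}[R_m]\Big\}.$$

Each expectation on the right is at most $V_m(t,T_yq)$, which proves "$\le$".

For "$\ge$", let $\eta>0$ and start with an action $a$ that attains the maximum in the lemma. After each of the finitely many visible pairs $(y,t)$, continue with a strategy whose expectation is at least $V_m(t,T_yq)-\eta$. By the formula above, the resulting strategy comes within $\eta$ of the maximum. □

The next statement is theorem 6 of van Hee (1976), where $\tilde v$ and $\varepsilon$ are also required to be bounded and measurable.

**Theorem 2.** If $\tilde v,\varepsilon\in G$ satisfy $|v-\tilde v|\le\varepsilon$ on $S\times W$, then for all $s\in S$, $q\in W$ and $n=0,1,2,\dots$

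$$|v(s,q)-(U^n\tilde v)(s,q)|\le\sup_{\pi\in\Pi}\mathbb E^\pi_{s,q}\big[\beta^{\tau_n}\varepsilon(X_{\tau_n},Q_{\tau_n})\big].$$

**Proof.** Call the right-hand side $e_n(s,q)$, and put $u_n:=U^n\tilde v$ and $D_n:=|v-u_n|-e_n$. We show by induction that $D_n\le0$. For $n=0$ this is the hypothesis.

Let $n\ge1$ and suppose $D_{n-1}\le 0$. Fix $q$, and *choose $s\in S$ to maximize $D_n(s,q)$*. Put $m:=n-1$ if $s\in B$ and $m:=n$ otherwise. Lemma 1 gives

$$\text{2.3.}\qquad\begin{aligned}
v(s,q)&=\max_a\{r(s,a)+\beta(P_av)(s,q)\},\\
u_n(s,q)&=\max_a\{r(s,a)+\beta(P_au_m)(s,q)\},\\
e_n(s,q)&=\max_a\ \beta(P_ae_m)(s,q).
\end{aligned}$$

The first line is the lemma for $V_\infty$ with $c=r$. The second is the lemma for $V_1$ with $c=r$ and $f=u_{n-1}$, since then $V_1=u_n$ and $V_0=u_{n-1}$. The third is the lemma for $V_n$ with $c=0$ and $f=\varepsilon$.

Since $|\max_a x_a-\max_a x'_a|\le\max_a|x_a-x'_a|$, the first two lines yield an action $a$ with

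$$|v-u_n|(s,q)\le\beta\,(P_a|v-u_m|)(s,q).$$

For this action the third line gives $e_n(s,q)\ge\beta(P_ae_m)(s,q)$. By subtraction,

$$\text{2.4.}\qquad D_n(s,q)\le\beta\,(P_aD_m)(s,q).$$

If $s\in B$, then $m=n-1$, and the right-hand side of 2.4 is at most $0$.

If $s\notin B$, then $m=n$, and $(P_aD_n)(s,q)$ is an average of the numbers $D_n(t,q)\le D_n(s,q)$. Hence $D_n(s,q)\le\beta D_n(s,q)$, and $\beta<1$ forces $D_n(s,q)\le0$.

In both cases the maximum of $D_n(\cdot,q)$ is at most $0$. As $q$ was arbitrary, $D_n\le 0$. □

**Remark 2.5.** Taking $\tilde v=v$, $\varepsilon=0$ and $n=1$ gives $Uv=v$. From 2.1 and $\tau_1\ge1$ we see that $U$ is monotone and multiplies the supremum distance between bounded functions by at most $\beta$. So $v$ is its only bounded fixed point. This fixed point property is an ingredient of the original proof (theorem 5 there), and here it is a consequence.

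## 3. Computational aspects and additional remarks

The proof of theorem 2 is complete. We now deduce the estimates by which the horizon $n$ is chosen. For $\varepsilon:W\to\mathbb R$ put

$$(K\varepsilon)(q):=\sum_{y\in E}p(y,q)\,\varepsilon(T_yq).$$

For $\mathbf y\in E^n$ let $\mu_{\mathbf y}(\theta):=q(\theta)\prod_{i=1}^n p(y_i|\theta)$ and $|\mu_{\mathbf y}|:=\sum_\theta\mu_{\mathbf y}(\theta)$. Iterating 1.2 gives

$$\text{3.1.}\qquad (K^n\varepsilon)(q)=\sum_{\mathbf y:\,|\mu_{\mathbf y}|>0}|\mu_{\mathbf y}|\;\varepsilon\big(\mu_{\mathbf y}/|\mu_{\mathbf y}|\big).$$

When $B=S$ this equals $\mathbb E^\pi_{s,q}[\varepsilon(Q_n)]$ for all $s$ and $\pi$. The next two corollaries, which hold for every $B$, therefore contain corollaries 7 and 8 of van Hee (1976).

**Corollary 3.** If $|v(s,q)-\tilde v(s,q)|\le\varepsilon(q)$ for all $s$ and $q$, then

$$|v(s,q)-(U^n\tilde v)(s,q)|\le\beta^n(K^n\varepsilon)(q).$$

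**Proof.** All outcomes recorded before $\tau_1$ are blank, so 1.1 gives $\mathbb P^\pi_{s,q}[\tau_1=k,\,Y_k=y]=\mathbb P^\pi_{s,q}[\tau_1=k]\,p(y,q)$. As $\varepsilon\ge0$ and $\tau_1\ge1$, theorem 2 yields $|v-U\tilde v|\le\beta K\varepsilon$. Repeat with $U\tilde v$ and $\beta K\varepsilon$ in place of $\tilde v$ and $\varepsilon$. □

Write $\theta$ also for the prior concentrated at $\theta$, so that $T_y\theta=\theta$. A *policy* $g:S\to A$ is regarded as the strategy $A_k=g(X_k)$. Let $F$ be any set of policies that contains, for each $\theta$, a policy $g_\theta$ with $v(\cdot,\theta,g_\theta)=v(\cdot,\theta)$. Such policies exist: take maximizing actions in the equation that lemma 1 gives for $v(\cdot,\theta)$, and iterate that equation. Define

$$w(s,q):=\sum_\theta q(\theta)v(s,\theta),\qquad \ell(s,q):=\max_{g\in F}v(s,q,g),$$

$$\rho(\theta,g):=\max_{x\in S}\{v(x,\theta)-v(x,\theta,g)\},\qquad C:=\max_{\theta\in\Theta,\,g\in F}\rho(\theta,g).$$

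Let $\Delta$ be the set of ordered pairs $(\theta,\theta')$ with $p(\cdot|\theta)\ne p(\cdot|\theta')$, and put

$$\lambda:=\max_{(\theta,\theta')\in\Delta}\ \sum_{y\in E}\sqrt{p(y|\theta)\,p(y|\theta')},$$

with $\lambda:=0$ if $\Delta$ is empty. The equality case of the Cauchy–Schwarz inequality shows that $\lambda<1$.

**Corollary 4.** Let $\tilde v:=\frac12(w+\ell)$ and $\varepsilon(q):=\frac12\min_{g\in F}\sum_\theta q(\theta)\rho(\theta,g)$. Then

i) $|v-U^n\tilde v|\le\beta^nK^n\varepsilon$,

ii) $0\le K^{n+1}\varepsilon\le K^n\varepsilon$,

iii) $K^n\varepsilon\le\frac12C(\#\Theta-1)\lambda^n$, so that $K^n\varepsilon\to0$.

**Proof.** i) From $v(s,q,\pi)=\sum_\theta q(\theta)v(s,\theta,\pi)$ we get $\ell\le v\le w$ and $w-\ell\le2\varepsilon$. Hence corollary 3 applies.

ii) By 3.1,

$$\text{3.2.}\qquad (K^n\varepsilon)(q)=\tfrac12\sum_{\mathbf y\in E^n}\min_{g\in F}\sum_\theta\mu_{\mathbf y}(\theta)\rho(\theta,g)\ \ge0 .$$

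A sum of minima is at most the minimum of the sums, so the case $n=1$ gives $K\varepsilon\le\varepsilon$. Now apply the monotone operator $K^n$.

iii) For each $\mathbf y$ let $\hat\theta$ maximize $\mu_{\mathbf y}$, and take $g=g_{\hat\theta}$. We have $\rho(\theta,g_{\hat\theta})=0$ unless $(\theta,\hat\theta)\in\Delta$, and $\mu_{\mathbf y}(\theta)\le\sqrt{\mu_{\mathbf y}(\theta)\mu_{\mathbf y}(\hat\theta)}$. Therefore 3.2 is at most

$$\tfrac12C\sum_{(\theta,\theta')\in\Delta}\ \sum_{\mathbf y\in E^n}\sqrt{\mu_{\mathbf y}(\theta)\mu_{\mathbf y}(\theta')}\ \le\ \tfrac12C\lambda^n\sum_{\theta\ne\theta'}\sqrt{q(\theta)q(\theta')}.$$

The last sum is at most $\sum_{\theta\neq\theta'}\frac12\{q(\theta)+q(\theta')\}=\#\Theta-1$. □

The error after $n$ iterations is thus at most $\frac12C(\#\Theta-1)(\beta\lambda)^n$. Neither recurrence of $B$ nor identifiability of $\theta$ (van Hee's conditions (A) and (B)) is needed. The functions $w$, $\ell$ and $\varepsilon$ are van Hee's. The estimate in iii) is the classical Bhattacharyya bound from hypothesis testing; see Kailath (1967) and Hellman and Raviv (1970).

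In van Hee (1976) theorem 2 is reduced to two facts whose proofs are left to other work. The first is $Uv=v$, which belongs to the theory of stopping time operators of Wessels (1974) and van Nunen (1976). The second is $L^n\varepsilon\le e_n$, where $L$ is the operator 2.1 with $r=0$. The later tract van Hee (1978), chapter 3, transforms the model into a dynamic program and develops such operators in general. As I recall it, that treatment identifies a product of operators with the operator of a composed stopping time; I have not rechecked its proofs.

Those routes split and rejoin strategies at random times, which may be unbounded or infinite. Section 2 splits them only at time 1, into finitely many branches, as one already does to obtain the ordinary optimality equation. The choice of a worst state in 2.4 then replaces both facts.

The original argument also keeps the iterates measurable by asserting that $Uf$ and $Lf$ are continuous in $q$. This can fail: if $S=B$, $A$ and $E$ are singletons, then $Uf=r+\beta f$. The question does not arise here, because $G$ contains all real functions.

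The tools of section 2 are classical. Conditioning on the first transition is Bellman's (1957) argument, and the inequality between maxima is the one behind the contraction arguments of Shapley (1953) and Blackwell (1965). One-step equations for stopping time operators also occur, as I recall, in the work of Wessels and van Nunen. Pointwise error propagation is used by Munos (2007) for a fixed number of steps, and by Ross, Pineau and Chaib-draa (2007) for finite lookahead trees. For $B=S$ our proof reduces to an induction of that kind. For $B\ne S$ the tree need not have finite depth. The point of this note is that this case costs only one further line, once the error bound is itself treated as a value function.

## Literature

Bellman, R. (1957); Dynamic programming, Princeton University Press.

Blackwell, D. (1965); Discounted dynamic programming, Ann. Math. Statist. 36.

van Hee, K.M. (1976); Approximations in Bayesian controlled Markov chains, Memorandum COSOR 76-15, Eindhoven University of Technology.

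van Hee, K.M. (1978); Bayesian control of Markov chains, Mathematical Centre Tracts 95, Amsterdam.

Hellman, M.E. and J. Raviv (1970); Probability of error, equivocation, and the Chernoff bound, IEEE Trans. Information Theory 16.

Kailath, T. (1967); The divergence and Bhattacharyya distance measures in signal selection, IEEE Trans. Communication Technology 15.

Munos, R. (2007); Performance bounds in $L_p$-norm for approximate value iteration, SIAM J. Control Optim. 46.

van Nunen, J.A.E.E. (1976); Contracting Markov decision processes, Mathematical Centre Tracts 71, Amsterdam.

Ross, S., J. Pineau and B. Chaib-draa (2007); Theoretical analysis of heuristic search methods for online POMDPs, Advances in Neural Information Processing Systems 20.

Shapley, L.S. (1953); Stochastic games, Proc. Nat. Acad. Sci. USA 39.

Wessels, J. (1974); Stopping times and Markov programming, Proceedings of the 1974 E.M.S. meeting and 7th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes.
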